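\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{\bf Distribution-free estimation of varying index coefficient models from repeated exposures: which links, and how many visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Running title}: Distribution-free index estimation for G$\times$E interaction

\begin{abstract}
The functional varying index coefficient model describes how a mixture of $p$ exposures modifies a genetic effect on a longitudinal trait. With one visit per subject and a non-monotone link, efficient estimation of the index can require an arbitrarily high power of $p$ subjects, even for Gaussian exposures. We determine when repeated visits remove this barrier for unknown, non-Gaussian exposures. Each subject may have his or her own exposure distribution, from which the visits are drawn independently. We assume sub-exponential tails and subject means that vary with a positive density. Call a link persistent if no random shift with exponential tails averages it to a constant. Every Lipschitz link that is not almost periodic is persistent. For smooth persistent links, we give a polynomial-time estimator that uses four visits of $N$ subjects and is consistent whenever $p/N\to0$. Under a local density condition it attains the minimax rate $\sqrt{p/N}$. Three visits suffice if the within-subject covariance is common to all subjects. Statistical query lower bounds show that all three requirements are exact: no fixed power of $p$ suffices with one visit fewer, and for a link that is not persistent no fixed number of visits suffices. We also obtain consistent tests for the absence and for the linearity of the interaction.
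\end{abstract}

\section{Introduction}
The effect of a genetic variant on a complex trait often depends on the environment, and people are exposed to many environmental factors at once. Index models study such gene-environment (G$\times$E) interaction by reducing the mixture to one linear combination (Ma and Song, 2015; Liu et al., 2016). For longitudinal traits, Zhang et al.\ (2022) introduced the functional varying index coefficient model (FVICM). With a subject effect $\alpha_i$ written out, it is
\begin{equation}\label{model}
Y_{ij}=\alpha_i+m_0(\beta_0\tp X_{ij})+m_1(\beta_1\tp X_{ij})G_i+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,T.
\end{equation}
Here $X_{ij}\in\R^p$ holds the exposures of subject $i$ at visit $j$, $G_i\in\{0,1,2\}$ is the genotype, $m_0,m_1$ are unknown links and $\beta_0,\beta_1$ are unit loading vectors. For fixed $p$ and fixed spline knots, Zhang et al.\ (2022) derived the limit theory of the global minimizer of a nonconvex criterion. They computed it by Newton--Raphson iteration from an unspecified starting value. They also argued that longitudinal data reveal interactions that cross-sectional data do not. We give that claim a precise meaning for large mixtures, where the main difficulty is to find the loadings at all.

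Many methods are available for one visit. Local smoothing methods such as that of Hristache et al.\ (2001) are analyzed for fixed $p$. Inverse regression (Li, 1991) needs a linearity condition on the covariates. The estimator of Na et al.\ (2019) for high-dimensional varying index coefficient models needs their score function. The algorithms of Kalai and Sastry (2009) and Kakade et al.\ (2011) are distribution-free but need a monotone link. For general links and Gaussian covariates, Damian et al.\ (2024) showed that statistical query and low-degree algorithms need about $p^{k/2}$ observations, where $k$ depends on the link and can be arbitrarily large. Later work covers spherically symmetric covariates (Joshi et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026).

Additional structure in the sampling is known to help when the covariate law is of a specific form. Boolean juntas become easy when the inputs follow a random walk on the cube (Bshouty et al., 2005; Cornacchia et al., 2026). Cornacchia et al.\ (2025) showed that a random shift of the mean makes Gaussian single-index models easy. In meta-learning, Kong et al.\ (2020), Gulluk et al.\ (2021) and Duchi et al.\ (2022) recover a shared subspace from products of two observations of the same task. These last four papers are the closest to ours, and we use both the shifts and the products. Their results for nonlinear links rely on Gaussian covariates, for which the covariance between response and covariates lies in the index space. For other laws this covariance is biased by an unknown amount.

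Our goal is to decide when repeated visits make (\ref{model}) tractable without any such knowledge of the exposures. The answer has three parts.
\begin{enumerate}
\item For every persistent link, in particular for every smooth link that is not almost periodic, the loadings can be estimated in polynomial time as soon as $p/N\to0$, and at the minimax rate (Theorems \ref{t1} and \ref{t2}). The subject effect may be confounded with the genotype and with the subject's usual exposure.
\item For every other link, no fixed number of visits gives a sample size bounded by a fixed power of $p$ (Theorem \ref{t3}).
\item The number of visits needed is exactly four, or exactly three if all subjects share one within-subject covariance matrix (Theorem \ref{t4}).
\end{enumerate}
The negative statements are proved in the statistical query model. The main new idea is that the biases of different subjects can be made to cancel. A suitable linear combination of translates of the link is almost linear, and a linear link has no bias. The estimator never has to find this combination.

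Section \ref{s2} defines the estimator. Section \ref{s3} states the upper and lower bounds, and Section \ref{s4} discusses computation. Section \ref{s5} treats tests for interaction, and Section \ref{s6} discusses limitations. The regularity conditions and all proofs are in the Appendix.

\section{Spectral estimation for FVICM with longitudinal data}\label{s2}
\subsection{Exposures and links}
Subjects are independent and identically distributed, and we drop the subscript $i$. We write
\[
X_j=A+W_j,\qquad j=1,\dots,T,
\]
where $A$ is the subject's unobserved mean exposure. The fluctuations $W_j$ are independent draws from a centered law $Q$, which is unknown and may differ from subject to subject. Put $S=(A,Q,G,\alpha)$ and $\Sigma=E(W_1W_1\tp)$. We say that the \emph{covariance is common} if $Q$ has covariance matrix $\Sigma$ almost surely.

\begin{definition}
A Lipschitz function $m$ is \emph{erasable} if there is a random variable $\xi$, with $Ee^{\theta|\xi|}<\infty$ for some $\theta>0$, such that $E\,m(a+\xi)$ does not depend on $a\in\R$. Otherwise $m$ is \emph{persistent}.
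\end{definition}

Constant and periodic functions are erased by a uniform $\xi$. Conversely, suppose that $E\,m(a+\xi)\equiv\bar m$. Then $m$ is bounded, because $|m-\bar m|\le {\rm Lip}(m)E|\xi|$. The spectrum of $m-\bar m$ lies in the zero set of an analytic characteristic function, so it is countable. A bounded uniformly continuous function with countable spectrum is almost periodic (Loomis, 1960). Hence every link that is not almost periodic is persistent. This covers all unbounded links and all nonconstant links with a limit at $+\infty$ or $-\infty$, however often they oscillate.

\subsection{A moment matrix}
Let $\psi={\rm Cov}(X_1,Y_1\mid S)\in\R^p$ and $M=E(\psi\psi\tp)$. Four visits identify $M$ through
\begin{equation}\label{four}
M=\tfrac14E\{(Y_1-Y_2)(Y_3-Y_4)(X_1-X_2)(X_3-X_4)\tp\}.
\end{equation}
If the covariance is common, three visits are enough:
\begin{equation}\label{three}
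M=E\{Y_1Y_2(X_1-X_3)(X_2-X_3)\tp\}-E(Y_1Y_2)\Sigma.
\end{equation}
Without normality, $M$ may have high rank and its leading eigenvectors do not estimate the loadings. However, its trace is bounded independently of $p$. Moreover, if $m_l$ is persistent, then for every $\epsilon>0$ there is a constant $C_\epsilon$, free of $p$, such that
\begin{equation}\label{key}
|v\tp\Sigma\beta_l|\le\epsilon+C_\epsilon(v\tp Mv)^{1/2}\qquad\text{for all unit vectors }v.
\end{equation}
Together these facts place $\Sigma\beta_l$ near the span of a bounded number of eigenvectors of $M$. That span can be searched exhaustively. Diakonikolas et al.\ (2024) used a similar reduction for Gaussian models with query access.

\subsection{The estimator}
Split the subjects into four subsamples of size $n=\lfloor N/4\rfloor$, the last of which is kept for testing. Let $r=\lceil(\log N)^{1/3}\rceil$. The symbol $\Delta$ denotes the value at visit 1 minus the value at visit 2, so it removes $\alpha$. Let $K$ be a known bound on $|m_l'|$ and on the Lipschitz constant of $m_l'$.

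\begin{description}
\item[Step 1 (subspace).] Put $q=\lceil\sqrt{pN}\rceil$ and $L=(N/q)^{1/4}$. For a scalar $H$ and vectors $D,D'$, let $[H;D,D']$ be the mean over the first subsample of
\[
\tfrac12H(DD'^{\top}+D'D\tp)\,1\{|H|\le L,\ |D|+|D'|\le\sqrt q\}.
\]
Set $\widehat\Sigma=[1;X_1-X_3,X_2-X_3]$. Following (\ref{four}) or (\ref{three}), set
\begin{align*}
\widehat M&=\tfrac14[(Y_1-Y_2)(Y_3-Y_4);X_1-X_2,X_3-X_4]\quad\text{or}\\
\widehat M&=[Y_1Y_2;X_1-X_3,X_2-X_3]-\overline{Y_1Y_2}\,\widehat\Sigma,
\end{align*}
where the bar is the subsample mean. Let $\widehat E$ be spanned by the eigenvectors of the $\min(r,p)$ largest eigenvalues of $\widehat M$. Put $\widehat V=\widehat\Sigma^{-1}\widehat E$, or $\widehat V=\widehat E$ if $\widehat\Sigma$ is singular.

\item[Step 2 (pilot fit).] Let $\cH_r$ consist of the functions $h$ with $h(0)=0$ whose derivative has the following form. It is continuous and piecewise linear with knots $r^{-1}\mathbb Z\cap[-r,r]$, and constant beyond the extreme knots. Its knot values lie in $(K/r)\mathbb Z\cap[-K,K]$, and neighbouring values differ by at most $K/r$. Take a $1/r$-net of the unit sphere of $\widehat V$ with at most $(2r^2+1)^r$ points, for example a normalized cubic grid. Let $\cF$ consist of all functions
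\[
f(x,g)=h_0(b_0\tp x)+h_1(b_1\tp x)g
\]
with $h_l\in\cH_r$ and $b_l$ in the net. Minimize the mean of $(\Delta Y-\Delta f)^2$ over the second subsample. Call the minimizer $\tilde f$ and its components $(\tilde h_l,\tilde\beta_l)$.

\item[Step 3 (refinement).] Fix the set $\cL\subseteq\{0,1\}$ of terms to be fitted. Put $J=\lceil\frac14\log_2(N/p)\rceil$, and cut the third subsample into batches of sizes $n_j=\lfloor2^{j-J-1}n\rfloor$, $j=1,\dots,J$. Start from $b_l=\tilde\beta_l$. On batch $j$, regress $\Delta Y$ by ordinary least squares on
\begin{equation}\label{gn}
\Delta\sum_{l\in\cL}G^{\,l}\big\{s_l(b_l\tp X)+\tilde h_l'(b_l\tp X)\,v_l\tp X\big\},\qquad G^0=1,\quad G^1=G.
\end{equation}
The unknowns are vectors $v_l\perp b_l$ and step functions $s_l$. The steps are $O(\sqrt{n_j}\log^2n_j)$ equal intervals of length at most $n_j^{-1/2}$ that partition $[-\log^2n_j,\log^2n_j]$, and the two remaining half-lines. Then replace $b_l$ by $(b_l+\hat v_l)/|b_l+\hat v_l|$. The final value is $\hat\beta_l$.
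\end{description}

\section{Asymptotic properties}\label{s3}
Conditions (A1)--(A6) are listed in the Appendix. In brief, (A1) asks for sub-exponential tails and a well-conditioned $\Sigma$. Condition (A2) asks that two-dimensional projections of $A$ have a density bounded below by a positive function, which may be arbitrarily small. Conditions (A3)--(A5) concern genotype overlap, the errors and the smoothness of the links. Condition (A6) is a density bound for the fluctuations near zero.

The links and the constants in these conditions are fixed. The dimension $p\ge2$, the loadings and all distributions may change arbitrarily with $N$, so the results are uniform over them.

\subsection{Consistency and rate of convergence}
Write $f^*(x,g)=m_0(\beta_0\tp x)+m_1(\beta_1\tp x)g$ and $\cE(f)=E(\Delta f-\Delta f^*)^2$, where the expectation is over a new subject. Loadings are identified up to sign, so we use $d(b,\beta)=\min_\pm|b\pm\beta|$.

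\begin{theorem}\label{t1}
Assume (A1)--(A5), and let each link be persistent or constant. Let $T\ge4$, or let $T\ge3$ with common covariance. If $p/N\to0$, then $\cE(\tilde f)\to0$ in probability, and $d(\tilde\beta_l,\beta_l)\to0$ in probability for each persistent $m_l$.
\end{theorem}

\begin{theorem}\label{t2}
Assume in addition (A6), and let $\cL=\{l:m_l\text{ is persistent}\}$. Then
\[
d(\hat\beta_l,\beta_l)=O_p\big(\sqrt{p/N}\big),\qquad l\in\cL.
\]
No estimator has error $o_p(\sqrt{p/N})$ uniformly in $\beta_l$, even with known links and Gaussian exposures and errors.
\end{theorem}

Theorem \ref{t1} allows fluctuations that are discrete, skewed or dependent across coordinates. Theorem \ref{t2} has no logarithmic loss and does not assume that the links are splines.

\subsection{Lower bounds}
A statistical query algorithm (Kearns, 1998) chooses functions $\phi$ of one subject's whole record, with $|\phi|\le1$, and receives each $E\phi$ up to an error called the tolerance. It may be adaptive and randomized. Tolerance $p^{-s}$ is the accuracy of a mean over about $p^{2s}$ subjects.

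Consider, for each $p$, laws $P_\beta$ of model (\ref{model}) with $m_0=0$, a given link $m_1$ and loading $\beta_1=\beta$. We call this family \emph{$s$-hidden} if there are laws $P_0$ of the model with constant links for which the following holds. For every algorithm that makes at most $\exp(p^{1/3})$ queries of tolerance $p^{-s}$ and returns a unit vector $\hat\beta$, there are a unit vector $\beta$ and valid answers under $P_\beta$ such that, with probability tending to one as $p\to\infty$,
\begin{itemize}
\item every answer equals the exact expectation under $P_0$, and
\item $|\hat\beta\tp\beta|\le2p^{-1/8}$.
\end{itemize}
Thus the interaction can be neither detected nor located. In the next two theorems, $P_0$ and all $P_\beta$ satisfy (A1)--(A6) with constants that depend on $s$ but not on $p$ or $\beta$.

\begin{theorem}\label{t3}
Let $m_1$ be any erasable link satisfying (A5). For every $s$ and every fixed $T$ there is an $s$-hidden family with link $m_1$, $T$ visits, Gaussian $A$ and common covariance.
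\end{theorem}

\begin{theorem}\label{t4}
For every $s$ there is an $s$-hidden family with a persistent link $m_1\in C_c^\infty(\R)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $T=2$, with $Q=N(0,I_p)$ for every subject;
\item[(b)] $T=3$, with $Q$ taking finitely many values.
\end{enumerate}
\end{theorem}

These obstacles are computational. In the families constructed in the proofs, the trait is bounded and $\alpha=0$. For a nonconstant link, least squares over a net of the whole sphere is then consistent when $p/N\to0$, but it takes exponential time.

\section{Practical implementation}\label{s4}
\subsection{Computational cost}
Step 1 takes $O(Np^2)$ arithmetic operations and one eigendecomposition. In Step 2, $|\cH_r|\le(2r+1)3^{2r^2}$, so $|\cF|=e^{O(r^2)}=N^{o(1)}$. Step 3 solves linear least squares problems with $O(p+\sqrt N\log^2N)$ unknowns on disjoint batches. The total cost is $O(Np^2+N^2\log^4N)$. No starting value is required.

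\subsection{Implementation by statistical queries}
Steps 1 and 2 can also be carried out in the model of Theorems \ref{t3} and \ref{t4}. The expectations that define the entries of $M$ and $\Sigma$, and the risks in Step 2, are means of variables that are bounded in $L^{3/2}$. Clipping such a variable at $p^3$ and querying with tolerance $p^{-5}$ gives its mean with error $O(p^{-3/2})$. Hence $M$ and $\Sigma$ are obtained with error $O(p^{-1/2})$ in operator norm. The proof of Theorem \ref{t1} then applies with $r=\lceil(\log p)^{1/3}\rceil$ and uses $O(p^2)$ queries.

The classification is therefore exact within one model of computation. A nonconstant link satisfying (A5) admits a fixed number of visits and a fixed exponent $s$ for which polynomially many queries recover the loading, whatever the constants in (A1)--(A6), if and only if it is persistent.

\section{Hypothesis test}\label{s5}
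Zhang et al.\ (2022) tested whether $m_1$ is linear. They left aside a direct test of no effect, because $\beta_1$ is not identified under that hypothesis. We consider both
\[
H^{(0)}:\ m_1\text{ is constant},\qquad H^{(1)}:\ m_1\text{ is affine}.
\]
A constant genetic effect is absorbed by $\alpha$, so $H^{(0)}$ is the hypothesis of no interaction.

Run Step 3 with $\cL=\{0\}$ to get $\hat\beta_0^\circ$, and with $\cL=\{0,1\}$ to get $(\hat\beta_0,\hat\beta_1)$. Define
\begin{align*}
\cF_0&=\{h_0(\hat\beta_0^{\circ\top}x):h_0\in\cH_r\},\\
\cF_1&=\cF_0\cup\{h_0(\hat\beta_0\tp x)+h_1(\hat\beta_1\tp x)g:\ h_0,h_1\in\cH_r,\ h_1\text{ linear}\}.
\end{align*}
Let $\widehat R(f)$ be the mean of $(\Delta Y-\Delta f)^2$ over the fourth subsample. Reject $H^{(k)}$ when
\[
\min_{f\in\cF_k}\widehat R(f)-\widehat R(\tilde f)>r^{-1}+\sqrt{p/N}.
\]

\begin{theorem}\label{t5}
Assume the conditions of Theorem \ref{t1} and (A6), and let $m_0$ be persistent. For $k=0,1$, the probability of rejection tends to zero if $H^{(k)}$ holds and to one otherwise.
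\end{theorem}

\section{Discussion}\label{s6}
Repeated visits are usually valued for reducing variance by a constant factor. For exposure mixtures they can do more. The third or fourth visit lowers the number of subjects needed from an arbitrary power of $p$ to order $p$, and it replaces the shape assumptions on the exposure distribution. Only Step 1 uses more than two visits.

The results have limitations. The constants depend on the links through non-constructive arguments and may be large. The links are fixed, so effects that shrink with $N$ are not covered. Visits must be independent given the subject. The subject means must have unbounded support, and every exposure must vary over time, which excludes covariates such as age at entry. We give rates and consistent tests, but no limit distributions and no numerical study. Finally, Theorems \ref{t3} and \ref{t4} use a binary trait and concern statistical query algorithms. They are not lower bounds against all polynomial-time algorithms.

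\section*{Appendix: Proofs}
Fix $K\ge2$ and a positive continuous function $\varpi$ on $[0,\infty)$. In (A2) and (A6), $B$ ranges over all $p\times2$ matrices with orthonormal columns.
\begin{description}
\item[(A1)] Given $S$, the $W_j$ are independent with law $Q$, which has mean zero and covariance at most $KI$. Also $\Sigma\succeq K^{-1}I$. For every unit $v$, $Ee^{|v\tp A|/K}\le2$ and $Ee^{|v\tp W_1|/K}\le2$.
\item[(A2)] The conditional law of $B\tp A$ given $Q$ is at least the measure $\varpi(|x|)\,dx$ on $\R^2$.
\item[(A3)] $K^{-1}\le P(G=0\mid A,Q)\le1-K^{-1}$.
\item[(A4)] $E\alpha^4\le K$. Given $(S,X_1,\dots,X_T)$, the errors have mean zero and fourth moments at most $K$, and the covariance of any two distinct errors depends on $S$ only.
\item[(A5)] $|m_l'|\le K$, and $m_l'$ is $K$-Lipschitz.
\item[(A6)] The conditional law of $B\tp W_1$ given $Q$ is at least $K^{-1}$ times Lebesgue measure on $[-1/K,1/K]^2$.
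\end{description}

In the upper bounds, $c$ and $C$ denote positive constants that depend only on $K$, $\varpi$ and the links. We use two consequences of the conditions repeatedly.

First, by (A2) there is a positive continuous function $\varpi_1$ such that, for every unit $b$, the law of $b\tp A$ given $Q$ is at least $\varpi_1(a)\,da$.

Second, let $e_0,e_1$ be functions of $(A,Q,W)$, where $W=(W_1,\dots,W_T)$. Put $e=\max(|e_0|,|e_1|)$. If $|e_0|\ge e/2$, then $|e_0+Ge_1|\ge e/2$ when $G=0$. Otherwise the same holds when $G\ne0$. Since $G$ and $W$ are independent given $(A,Q)$, (A3) gives
\begin{equation}\label{overlap}
P\big(|e_0+Ge_1|\ge e/2\mid A,Q,W\big)\ge\frac1K,\qquad E(e_0+Ge_1)^2\ge\frac{Ee^2}{4K}.
\end{equation}

The first lemma is a Tauberian statement in the spirit of Wiener (1932) and Schwartz (1947).

\begin{lemma}\label{l1}
Let $m$ be persistent. For all $\theta,\epsilon>0$ there are $\lambda\in C_c(\R)$ and $\lambda_0\in\R$ such that
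\[
\Big|\lambda_0+\int\lambda(a)m(a+w)\,da-w\Big|\le\epsilon e^{\theta|w|}\qquad\text{for all }w\in\R.
\]
\end{lemma}

\begin{proof}
Suppose not. Consider the continuous functions $f$ with $f(w)e^{-\theta|w|}\to0$ at infinity, normed by $\sup|f(w)|e^{-\theta|w|}$. The Hahn--Banach and Riesz theorems give a signed measure $\rho$ with $\int e^{\theta|w|}d|\rho|<\infty$ and
\[
\rho(\R)=0,\qquad\int w\,\rho(dw)=1,\qquad\int m(a+w)\rho(dw)=0\quad\text{for all }a.
\]
Put $\bar\rho(t)=\rho((t,\infty))=-\rho((-\infty,t])$, so that $\bar\rho(t)=O(e^{-\theta|t|})$. By Fubini's theorem, $\int f\,d\rho=\int f'\bar\rho\,dt$ for Lipschitz $f$. Hence $\int\bar\rho\,dt=1$, and $a\mapsto\int m(a+t)\bar\rho(t)\,dt$ has derivative zero.

It remains to make $\bar\rho$ positive. Let $\kappa(x)=e^{-|x|/\sigma}/(2\sigma)$ and $\nu=\bar\rho*\kappa$. For large $\sigma$, dominated convergence gives
\[
\sup_x\Big|\frac{\nu(x)}{\kappa(x)}-1\Big|\le\int|\bar\rho(t)|\,(e^{|t|/\sigma}-1)\,dt<1.
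\]
So $\nu$ is a probability density with exponential tails, and $\int m(a+x)\nu(x)\,dx$ is constant in $a$. This contradicts persistence.
\end{proof}

\begin{lemma}\label{l2}
Under (A1)--(A5), identity (\ref{four}) holds, and (\ref{three}) holds if the covariance is common. Moreover ${\rm tr}\,M\le9K^4$, and (\ref{key}) holds for each persistent $m_l$.
\end{lemma}

\begin{proof}
Put $\mu_j=\alpha+f^*(X_j,G)$, so that $\psi=E(\mu_jW_j\mid S)$. By (A4), for $j\ne k$ the conditional mean of $Y_jY_k$ given $(S,W)$ is $\mu_j\mu_k$ plus a function of $S$. Given $S$, the vectors $(\mu_1-\mu_2)(W_1-W_2)$ and $(\mu_3-\mu_4)(W_3-W_4)$ are independent with mean $2\psi$. The function of $S$ contributes nothing, because $(W_1-W_2)(W_3-W_4)\tp$ has conditional mean zero. This proves (\ref{four}).

If the covariance is common, averaging $(W_1-W_3)(W_2-W_3)\tp-\Sigma$ over $W_3$ leaves $W_1W_2\tp$. So the right side of (\ref{three}) equals $E(\mu_1\mu_2W_1W_2\tp)=M$.

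Next, $\psi=\psi_0(\beta_0\tp A,Q)+G\psi_1(\beta_1\tp A,Q)$, where
\[
\psi_l(a,Q)=\int m_l(a+\beta_l\tp w)\,w\,Q(dw).
\]
Since $Q$ is centered, we may subtract $m_l(a)$ from the link in this integral. The Cauchy--Schwarz inequality then gives $|\psi_l|\le K^2$, so ${\rm tr}\,M=E|\psi|^2\le9K^4$.

Let $v$ be a unit vector. By (\ref{overlap}) and (A2),
\[
4K\,v\tp Mv\ge E\int\{v\tp\psi_l(a,Q)\}^2\varpi_1(a)\,da.
\]
Take $\lambda,\lambda_0$ from Lemma \ref{l1} with $\theta=1/(2K)$. As $EW_1=0$,
\[
E\int\lambda(a)\,v\tp\psi_l(a,Q)\,da=E\Big[\Big\{\lambda_0+\int\lambda(a)m_l(a+\beta_l\tp W_1)\,da\Big\}v\tp W_1\Big].
\]
The right side differs from $v\tp\Sigma\beta_l$ by at most $\epsilon E(e^{\theta|\beta_l\tp W_1|}|v\tp W_1|)\le\epsilon\sqrt{2K}$. The left side is at most $(\int\lambda^2/\varpi_1)^{1/2}(4Kv\tp Mv)^{1/2}$ in absolute value. Rescaling $\epsilon$ gives (\ref{key}).
\end{proof}

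\begin{lemma}\label{l3}
Under the conditions of Theorem \ref{t1}, ${\rm dist}(\beta_l,\widehat V)=o_p(1)$ for each persistent $m_l$.
\end{lemma}

\begin{proof}
We use the following case of Theorem 1 of Adamczak et al.\ (2011). Let $U_1,\dots,U_n$ be independent vectors in $\R^q$, $q\le n$, with $|U_i|\le\sqrt q$ and $Ee^{|v\tp U_i|/K'}\le2$ for all unit $v$. Then, with probability at least $1-2e^{-c\sqrt q}$,
\[
\Big\|\frac1n\sum_i(U_iU_i\tp-EU_iU_i\tp)\Big\|\le C_{K'}\sqrt{q/n}.
\]

Consider any bracket $[H;D,D']$ in Step 1, and let $\chi$ be its indicator. The summand is $L/4$ times a signed sum of four matrices $UU\tp$. Here $U=(\chi H_\pm/L)^{1/2}(D\pm D')$, with the two signs chosen independently, and $H_\pm$ are the positive and negative parts of $H$. Padded with zeros, these vectors satisfy the hypotheses above with $K'=4K$. So the bracket differs from its mean by $O_p(L\sqrt{q/N})=o_p(1)$.

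Also $EH^2\le C$ and $P(\chi=0)\le C(L^{-2}+p/q)\to0$. By H\"older's inequality, for every unit $v$,
\[
|E\{(1-\chi)H\,v\tp D\,v\tp D'\}|\le\|H\|_2\|v\tp D\|_6\|v\tp D'\|_6\,P(\chi=0)^{1/6}\to0,
\]
uniformly in $v$. Hence $\|\widehat M-M\|$ and $\|\widehat\Sigma-\Sigma\|$ are $o_p(1)$.

There is nothing more to prove if $p\le r$. Otherwise, Weyl's inequality gives, for every unit $v\perp\widehat E$,
\[
v\tp Mv\le\lambda_{r+1}(M)+2\|\widehat M-M\|\le9K^4/r+o_p(1).
\]
By (\ref{key}), ${\rm dist}(\Sigma\beta_l,\widehat E)=o_p(1)$. Finally,
\[
{\rm dist}(\beta_l,\widehat V)\le\|\widehat\Sigma^{-1}\|\{{\rm dist}(\Sigma\beta_l,\widehat E)+\|\widehat\Sigma-\Sigma\|\}=o_p(1).\qedhere
\]
\end{proof}

Let $\cH\supset\cH_r$ be the class of functions that satisfy (A5) and vanish at zero.

\begin{lemma}\label{l4}
Let $m$ be persistent and satisfy (A5). Take any sequence of dimensions, laws satisfying (A1) and (A2), functions $h\in\cH$ and unit vectors $b,\beta$ with $b\tp\beta\ge0$, along which
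\[
E[\Delta\{m(\beta\tp X)-h(b\tp X)\}]^2\to0.
\]
Then $|b-\beta|\to0$. If (A6) holds too, then $h'\to m'$ locally uniformly.
\end{lemma}

\begin{proof}
Choose $B$ with first column $\beta$ and with $b$ in its range. Every subsequence has a further subsequence along which $B\tp b$ tends to a unit vector $t\in\R^2$, $h\to h_\infty$ locally in $C^1$, and $(B\tp W_1,B\tp W_2)$ converges in law to some $(V_1,V_2)$. By uniform integrability, $V_1-V_2$ has covariance at least $2K^{-1}I$. Its support $\mathcal Z$ therefore spans $\R^2$.

Put $\varphi(x)=m(x_1)-h_\infty(t\tp x)$. Since $A$ and $W$ are independent given $Q$, (A2) and Fatou's lemma give
\[
\int\varpi(|x|)\,E\{\varphi(x+V_1)-\varphi(x+V_2)\}^2dx=0.
\]
By continuity, every $z\in\mathcal Z$ is a period of $\varphi$. Thus $\varphi$ has two independent periods and is bounded.

Suppose that $t\ne(1,0)\tp$. Since $t_1\ge0$, the pair $(u,u')=(x_1,t\tp x)$ ranges over $\R^2$, so $m$ is bounded. Choose $z\in\mathcal Z$ with $z_1\ne0$. Then $m(u+z_1)-m(u)=h_\infty(u'+t\tp z)-h_\infty(u')$ for all $u,u'$. The left side is therefore constant, and the constant is zero because $m$ is bounded. So $m$ is periodic, which contradicts persistence. Hence $t=(1,0)\tp$ and $|b-\beta|\to0$.

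Under (A6), $\mathcal Z$ contains a neighbourhood of zero. Then $\varphi$ is constant and $h_\infty'=m'$.
\end{proof}

The sequence in Lemma \ref{l4} is arbitrary, so the implication is uniform. It therefore applies to random $(b,h)$, with convergence in probability.

\medskip
\noindent\textit{Proof of Theorem \ref{t1}:}
Round the values of $m_l'$ at the knots down to multiples of $K/r$. This defines $h_l\in\cH_r$ with $|h_l'-m_l'|\le2K/r$ on $[-r,r]$. Hence
\[
|h_l(u)-m_l(u)+m_l(0)|\le2K|u|/r+2K(|u|-r)_+ .
\]
Note that $h_l$ is zero if $m_l$ is constant and linear if $m_l$ is affine. For the function $f$ built from these $h_l$ and any unit vectors $b_l$, (A1) gives
\begin{equation}\label{approx}
\cE(f)\le Cr^{-2}+C\sum_{l:\ m_l\text{ persistent}}|b_l-\beta_l|^2.
\end{equation}
By Lemma \ref{l3}, $\min_{\cF}\cE=o_p(1)$.

By (A4), $E(\Delta Y-\Delta f)^2=E(\Delta\varepsilon)^2+\cE(f)$ and $E(\Delta Y-\Delta f)^4\le C$. Condition on the first subsample. Chebyshev's inequality and a union bound show that all empirical risks are within
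\begin{equation}\label{unif}
O_p\big(\sqrt{|\cF|/N}\big)=O_p(N^{-1/3})
\end{equation}
of their means. Hence $\cE(\tilde f)=o_p(1)$. By (\ref{overlap}), each of the two terms satisfies
\[
E[\Delta\{m_l(\beta_l\tp X)-\tilde h_l(\tilde\beta_l\tp X)\}]^2\le4K\cE(\tilde f).
\]
Replacing $(m_l,\beta_l)$ by $(m_l(-\,\cdot),-\beta_l)$ if necessary, we may assume that $\tilde\beta_l\tp\beta_l\ge0$. Lemma \ref{l4} completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{t2}:}
Fix the signs as above. Let $\delta_j^2=\sum_{l\in\cL}|b_l-\beta_l|^2$ after batch $j$, and put
\[
\eta=\max_{l\in\cL}\sup_{|b|=1}\|(\tilde h_l'-m_l')(b\tp X_1)\|_4 .
\]
By Theorem \ref{t1}, Lemma \ref{l4} and (A1), both $\delta_0$ and $\eta$ are $o_p(1)$. Since $m_l$ is not constant, there are a fixed interval $I_l$ and $c_0>0$ such that $|\tilde h_l'|\ge c_0$ on $I_l$ with probability tending to one. We condition on a pilot fit with this property. Note that $n_1\ge cN(p/N)^{1/4}$, so $p/n_1\to0$ and $n_1\ge cN^{3/4}$.

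\emph{(i) The design.} We use the small-ball method of Koltchinskii and Mendelson (2015). Condition on the earlier batches. Write (\ref{gn}) as $e_0+Ge_1$, with $e_l=0$ for $l\notin\cL$, and put $v=(v_l)_{l\in\cL}\neq0$. Choose $l$ with $|v_l|\ge|v|/\sqrt2$.

Condition on $(A,Q,W_2)$, and put $(w,w')=(b_l\tp W_1,v_l\tp W_1/|v_l|)$. For fixed $w$ with $b_l\tp A+w\in I_l$, the variable $e_l$ is affine in $w'$, and its slope has modulus at least $c_0|v_l|$. So $|e_l|\ge c_0|v_l|/(2K)$ for at least half of the values $w'\in[-1/K,1/K]$, whatever $s_l$ is. By (A6) and (A2),
\[
P\Big(|e_l|\ge\frac{c_0|v_l|}{2K}\Big)\ge K^{-2}\int_{-1/K}^{1/K}P(b_l\tp A+w\in I_l)\,dw\ge c .
\]
By (\ref{overlap}), $P(|e_0+Ge_1|\ge c|v|)\ge c$ for all $(s_l,v_l)$.

These events are unions of two half-spaces in a feature space of dimension $O(p+\sqrt{n_j}\log^2n_j)=o(n_j)$. By the Vapnik--Chervonenkis inequality, all their empirical frequencies are at least $c/2$ on an event $\mathcal D_j$ of probability at least $1-e^{-cn_j}$. This event depends only on exposures and genotypes. Let $\mathbf Z$ be the matrix of the columns belonging to $v$, after projecting out the step-function columns. Minimizing the sum of squares of (\ref{gn}) over the $s_l$ shows that $\mathbf Z\tp\mathbf Z\succeq cn_jI$ on $\mathcal D_j$.

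\emph{(ii) One step.} Put $v_l^*=\beta_l-(b_l\tp\beta_l)b_l$. Then $|v_l^*|\le|\beta_l-b_l|$ and $|\beta_l-b_l-v_l^*|=|\beta_l-b_l|^2/2$. Let $s_l^*$ agree with $m_l$ at an endpoint of each step. By (A1) and (A5), $\|(s_l^*-m_l)(b_l\tp X_1)\|_2\le Cn_j^{-1/2}$.

A Taylor expansion at $b_l\tp X$ shows that $\Delta Y$ equals (\ref{gn}) at $(s^*,v^*)$, plus $\Delta\varepsilon$, plus a remainder $\varrho$ with
\[
\|\varrho\|_2\le C(\delta_{j-1}^2+\eta\delta_{j-1}+n_j^{-1/2}).
\]
On $\mathcal D_j$ we have $\hat v-v^*=(\mathbf Z\tp\mathbf Z)^{-1}\mathbf Z\tp(\varrho+\Delta\varepsilon)$, with the last factor stacked over the batch. Given the design, the $\Delta\varepsilon$ are independent and centered, with bounded variance. Therefore
\[
E(|\hat v-v^*|^21_{\mathcal D_j})\le C(\|\varrho\|_2^2+p/n_j).
\]
Since $|b_l+\hat v_l|\ge1$, normalization is the projection onto the unit ball, and it does not increase the distance to $\beta_l$. Thus, given the earlier batches,
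\[
E(\delta_j^21_{\mathcal D_j})\le C_1\delta_{j-1}^2(\delta_{j-1}^2+\eta^2)+C_1p/n_j .
\]

\emph{(iii) Iteration.} Fix $\delta_*$ with $2C_1\delta_*^2=1/16$. We may assume that $\delta_0,\eta\le\delta_*$. Let $\mathcal A_j$ be the event that $\mathcal D_1,\dots,\mathcal D_j$ occur and $\delta_0,\dots,\delta_{j-1}\le\delta_*$. Put $u_j=E(\delta_j^21_{\mathcal A_j})$, given the pilot fit. Then $u_j\le u_{j-1}/16+C_1p/n_j$. The batch sizes double up to rounding, so
\[
u_j\le16^{-j}\delta_0^2+Cp/n_j .
\]
By Markov's inequality,
\[
P(\mathcal A_J^c)\le\sum_je^{-cn_j}+\delta_*^{-2}\sum_ju_j\le o(1)+C(\delta_0^2+p/n_1)=o_p(1).
\]
Since $16^{-J}\le p/N$, we have $u_J\le Cp/N$. This proves the rate.

\emph{(iv) Optimality.} Let $A$, the $W_j$ and the errors be independent standard Gaussians. Let $\alpha=0$, and let $G$ be an independent fair Bernoulli variable. Changing $\beta_l$ to $\beta_l'$ gives Kullback--Leibler divergence at most $CN|\beta_l-\beta_l'|^2$. The sphere contains $\max(2,e^{cp})$ points with mutual distances between $\epsilon\sqrt{p/N}$ and $C\epsilon\sqrt{p/N}$. For small fixed $\epsilon$, the claim follows from Fano's inequality, or from the two-point bound when $p$ is bounded (Tsybakov, 2009, Chapter 2). \qed

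\medskip
Both statistical query lower bounds use the hidden-direction construction of Diakonikolas et al.\ (2017). Let $(a,w_1,\dots,w_T)$ be real random variables and $\omega$ a finitely valued variable, with a joint law that does not depend on $p$. Let $A^0\sim N(0,I_p)$ and $W_j^0\sim N(0,\sigma^2I_p)$ be independent of these and of each other. Put
\begin{equation}\label{hide}
A=a\beta+(I-\beta\beta\tp)A^0,\qquad W_j=w_j\beta+(I-\beta\beta\tp)W_j^0 .
\end{equation}
Let $P_\beta$ be the law of $(\omega,(A+W_j)_j)$, and let $P_0$ be the law of $(\omega,(A^0+W_j^0)_j)$. Write $Z=(a+w_j)_{j\le T}$ and $\Gamma=\mathbf 1\mathbf 1\tp+\sigma^2I_T$. In our applications $\omega=(G,Y_1,\dots,Y_T)$.

The next lemma is of a known type (Feldman et al., 2017; Diakonikolas et al., 2023). We include a proof of the form that we need.

\begin{lemma}\label{l5}
Let $k\ge8s$. Suppose that $Z$ has a bounded density and exponential tails. Suppose also that, given each value of $\omega$, its moments of order at most $k$ are those of $N(0,\Gamma)$. Then $\{P_\beta\}$ is $s$-hidden.
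\end{lemma}

\begin{proof}
Let $\mathbf X$ be the $p\times T$ matrix of exposures. After multiplying it by $\Gamma^{-1/2}$ on the right, we may take $\Gamma=I$. Put $R=\log^2p$ and $\tau=p^{-s}$. Restricting $P_\beta$ to $\{|\mathbf X\tp\beta|\le R\}$ removes mass $O(e^{-cR})=o(\tau)$. The restricted measure has a density $L_\beta=\ell_\omega(\mathbf X\tp\beta)$ with respect to $P_0$, and $0\le\ell_\omega\le Ce^{R^2/2}$.

Let $H_\iota$ be the orthonormal Hermite polynomials on $\R^T$, and let $a_{\omega,\iota}$ be the Hermite coefficients of $\ell_\omega-1$. With $\rho=\beta\tp\beta'$,
\[
\langle L_\beta-1,L_{\beta'}-1\rangle_{P_0}=E\sum_\iota\rho^{|\iota|}a_{\omega,\iota}^2 .
\]
For $|\iota|\le k$, moment matching gives $a_{\omega,\iota}=-E\{H_\iota(Z)1_{|Z|>R}\mid\omega\}=O(e^{-cR})$. For $|\iota|>k$, Jensen's inequality gives $a_{\omega,\iota}^2\le E\{H_\iota(Z)^21_{|Z|\le R}\mid\omega\}$. Mehler's formula states that
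\[
\sum_\iota t^{|\iota|}H_\iota(z)^2=(1-t^2)^{-T/2}\exp\{t|z|^2/(1+t)\},
\]
and this is bounded for $t=R^{-2}$ and $|z|\le R$. So, for $|\rho|\le p^{-1/4}$, the inner product has modulus at most $Ce^{-cR}+C(p^{-1/4}R^2)^{k+1}=o(\tau^2)$.

By Hoeffding's inequality for random sign vectors, there is a set $\mathcal B$ of at least $e^{\sqrt p/8}$ unit vectors whose pairwise inner products have modulus at most $p^{-1/4}$. Suppose that a query $\phi$ has $|E_\beta\phi-E_0\phi|>\tau$ for $\nu$ members of $\mathcal B$. Summing over these members with suitable signs gives
\[
(\nu\tau/2)^2\le\Big\|\sum\pm(L_\beta-1)\Big\|^2_{L^2(P_0)}\le C\nu e^{R^2}+\nu^2o(\tau^2).
\]
Hence $\nu\le Ce^{R^2}p^{2s}$. Likewise, if a unit vector has inner product of modulus above $2p^{-1/8}$ with $\nu$ members, then $4\nu^2p^{-1/4}\le\nu+\nu^2p^{-1/4}$, so $\nu\le p^{1/4}$.

Under $P_\beta$, answer $E_0\phi$ whenever this is valid, and answer $E_\beta\phi$ otherwise. Fix the random seed and run the algorithm on the answers $E_0\phi$. By the two counts, these answers are all valid and $|\hat\beta\tp\beta|\le2p^{-1/8}$, except for $o(|\mathcal B|)$ members $\beta$. Averaging over the seed gives the required $\beta$.
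\end{proof}

We also use the following fact.

\medskip
\noindent(F) \emph{Every vector close enough to the first $k$ moments of a normal law is the moment vector of a finitely supported law.}

\medskip
\noindent Indeed, the Gauss--Hermite rule with $k+1$ nodes has positive weights and matches these moments. Its Vandermonde matrix is invertible, so the weights can be perturbed.

\medskip
\noindent\textit{Proof of Theorem \ref{t3}:}
Fix $k\ge\max(2,8s)$. Subtracting a known multiple of $G$ from the trait, we may assume that $E\,m_1(u+\xi)=0$ for all $u$. Let $U$ be a sum of $k+1$ independent copies of $\xi$. For $i\le k$, each monomial in the expansion of $U^i$ omits one of the copies. Integrating over that copy first gives
\begin{equation}\label{erase}
E\{m_1(u+U)U^i\}=0,\qquad u\in\R,\quad0\le i\le k .
\end{equation}

Let $w=U+g+\zeta$ with independent summands, where $g\sim N(0,1)$. We choose a finitely valued $\zeta$ so that $w$ has the first $k$ cumulants of $N(0,\sigma^2)$. This is possible for large $\sigma$ by (F), because the cumulants required of $\zeta/\sigma$ tend to those of $N(0,1)$.

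In (\ref{hide}), let $a\sim N(0,1)$ and let the $w_j$ be independent copies of $w$, independent of $a$. Let $G$ be an independent fair Bernoulli variable, and put $\alpha=0$. Recall that $m_1$ is bounded, and fix $y>\sup|m_1|$. Given the exposures and $G$, let the $Y_j\in\{-y,y\}$ be independent with means $Gm_1(Z_j)$.

Then $A\sim N(0,I)$, and the covariance is $\sigma^2I$. Each $W_j$ is the sum of $(U+\zeta)\beta$ and an independent centered Gaussian vector with covariance between $I$ and $\sigma^2I$. So (A1)--(A6) hold with constants free of $p$ and $\beta$.

Given $(a,G)$, the pairs $(Y_j,Z_j)$ are independent. For $i\le k$, (\ref{erase}) gives $E(Y_jZ_j^i\mid a,G)=0$, and $E(Z_j^i\mid a,G)$ is the $i$th moment of $N(a,\sigma^2)$. Products of distinct $Y_j$, together with the constant, span all functions of $(Y_1,\dots,Y_T)$. Hence, given $\omega$, the moments of $Z$ up to order $k$ are those of $N(0,\Gamma)$. Under $P_0$ the traits are independent fair signs times $y$, so $P_0$ is a model with constant links. Lemma \ref{l5} applies. \qed

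\medskip
\noindent\textit{Proof of Theorem \ref{t4}:}
Fix $k\ge8s$ and $\sigma=1$. We choose each subject's law $P$ of the index $\beta\tp X_j$ from a class $\mathcal P$. In case (a), $\mathcal P=\{N(x,1):x\in\R\}$. In case (b), $\mathcal P$ consists of all finite mixtures of laws $N(x,1/2)$. Write $\mu(P)=(\int z^i\,dP)_{i=0}^k$ and
\[
\Xi=\{(\mu(P),F):P\in\mathcal P,\ F\in\R^{k+1}\}\subset\R^{2k+2}.
\]
The free vector $F$ will later be realized as $(\int z^im_1\,dP)_{i=0}^k$.

Put $\mu_x=\mu(N(x,1))$. Let $\xi^0=(\mu_x,\pm\mu_x)$, with $x\sim N(0,1)$ and an independent fair sign. The vectors $\mu_x$ span $\R^{k+1}$, so the support of $\xi^0$ spans $\R^{2k+2}$. This support lies in $\Xi$. In case (b), (F) shows that $\Xi$ even contains a neighbourhood of it within the hyperplane where the first coordinate is one.

\emph{(i) The tensor $\Theta=E(\xi^0)^{\otimes T}$ is in the relative interior of $\mathcal C={\rm conv}\{\xi^{\otimes T}:\xi\in\Xi\}$.}

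Suppose not, and take a proper supporting hyperplane at $\Theta$. Since the first coordinate of $\xi$ is one, it gives a form $\Phi$ of degree $T$ that is nonnegative on $\Xi$, is not identically zero there, and has $E\Phi(\xi^0)=0$. Thus $\Phi$ vanishes on the support of $\xi^0$.

In case (a), write $\Phi(\mu_x,F)=\Phi_0(x)+\Phi_1(x)\tp F+F\tp\Phi_2F$, with a constant symmetric matrix $\Phi_2$. Both $F=\mu_x$ and $F=-\mu_x$ are minimizers. Comparing the gradients at these points gives $\Phi_1(x)=0$ and $\Phi_2\mu_x=0$ for all $x$. Hence $\Phi_2=0$, and then $\Phi_0=0$. This is a contradiction.

In case (b), regard $\Phi$ as a symmetric trilinear form. By homogeneity, any two points $\xi,\xi'$ of the support are local minimizers in $\R^{2k+2}$. So $\Phi(\xi,\xi,\cdot)=0$, and the bilinear form $\Phi(\xi',\cdot,\cdot)$ is positive semidefinite. This bilinear form vanishes at $(\xi,\xi)$, so $\Phi(\xi',\xi,\cdot)=0$. The support spans the space, so $\Phi=0$. This is again a contradiction.

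\emph{(ii) Construction of the link.} By (i), there are finitely many points $\xi_t=(\mu(P_t),F_t)\in\Xi$ such that $\Theta$ is interior to the convex hull of the $\xi_t^{\otimes T}$, relative to the affine hull of $\mathcal C$. This property survives small changes of these tensors within that affine hull.

We may therefore assume that the centers of all normal components of all the $P_t$ are distinct. The measures $z^iP_t(dz)$, $i\le k$, are then linearly independent, because exponentials with distinct exponents are independent over the polynomials. Hence there is $m\in C_c^\infty(\R)$ with $(\int z^im\,dP_t)_{i=0}^k=F_t$ for every $t$.

\emph{(iii) Smoothing the subject means.} Let $P_t^u$ be $P_t$ shifted by $u$, and put
\[
\xi_t(u)=\Big(\mu(P_t^u),\big(\textstyle\int z^im\,dP_t^u\big)_{i=0}^k\Big)\in\Xi .
\]
If $u\sim N(0,\epsilon^2)$, then $E\xi_t(u)^{\otimes T}$ lies in the affine hull of $\mathcal C$ and tends to $\xi_t^{\otimes T}$ as $\epsilon\to0$. So for some $\epsilon\in(0,1)$ there are probabilities $\pi_t$ with
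\begin{equation}\label{match}
\sum_t\pi_t\,E\xi_t(u)^{\otimes T}=\Theta .
\end{equation}
This identity forces $m\ne0$. Put $m_1=\gamma m$, where $\gamma\in(0,1)$ is chosen so that $|m_1|<1$. The link $m_1$ is nonconstant and has compact support, so it is persistent.

\emph{(iv) The family.} Draw $t$ with probability $\pi_t$, and draw $u\sim N(0,\epsilon^2)$. Let $a$ be the mean of $P_t^u$, and draw the $w_j$ independently from the centered version of $P_t$. Define the exposures by (\ref{hide}). Let $G$ be an independent fair Bernoulli variable, and put $\alpha=0$. Given all these variables, let the $Y_j\in\{-1,1\}$ be independent with means $Gm_1(Z_j)$.

Given $t$, the vector $A$ is Gaussian, with bounded mean and covariance between $\epsilon^2I$ and $I$. The law $Q$ is determined by $t$. It is $N(0,I)$ in case (a). In case (b) it is a finite mixture of Gaussians with bounded means and covariances between $I/2$ and $I$. So (A1)--(A6) hold with constants free of $p$ and $\beta$.

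Consider the moments $E(\prod_jY_j^{e_j}Z_j^{i_j}\mid G=1)$ with $e_j\in\{0,1\}$ and $i_j\le k$. Each is an entry of the left side of (\ref{match}), multiplied by $\gamma^{\sum e_j}$. They therefore agree with the moments of a model in which $Z\sim N(0,\Gamma)$ is independent of the traits. In that model the traits are independent given a common random mean $\pm\gamma$. Given $G=0$, the traits are fair signs independent of $Z$, and (\ref{match}) again matches the moments of $Z$. Thus $P_0$ is the model with zero links and $\alpha=\pm\gamma G$, and Lemma \ref{l5} applies. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{t5}:}
Condition on the first three subsamples. As in (\ref{unif}), the test statistic equals
\[
\min_{\cF_k}\cE-\cE(\tilde f)+O_p(N^{-1/3}).
\]

Suppose that $H^{(k)}$ holds. If $m_1$ is constant, apply Theorem \ref{t2} with $\cL=\{0\}$. If it is affine and nonconstant, it is persistent, and Theorem \ref{t2} applies with $\cL=\{0,1\}$. In both cases (\ref{approx}) gives $\min_{\cF_k}\cE=O_p(r^{-2}+p/N)$. Since $\cE(\tilde f)\ge0$, the statistic is below the threshold with probability tending to one.

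Suppose that $H^{(k)}$ fails, so that $m_1$ is persistent. Every $f\in\cF_k$ has an interaction link with constant derivative, and this derivative is zero when $k=0$. If $\cE(f)\to0$ along some sequence of such functions, then (\ref{overlap}) and Lemma \ref{l4} would force $m_1'$ to be constant, and zero when $k=0$. Hence $\min_{\cF_k}\cE\ge c$. Since $\cE(\tilde f)=o_p(1)$ and the threshold tends to zero, the test rejects with probability tending to one. \qed

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.} 349, 195--200. arXiv:1012.0294.
\item Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 250--265.
\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
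\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2024). Agnostically learning multi-index models with queries. \emph{FOCS}.
\item Diakonikolas, I., Kane, D. M., Ren, L. and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Duchi, J., Feldman, V., Hu, L. and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
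\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64(2).
\item Gulluk, H. I., Sun, Y., Oymak, S. and Fazel, M. (2021). Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206.
\item Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. \emph{Ann. Statist.} 29, 595--623.
\item Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.
\item Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.
\item Kalai, A. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
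\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015(23).
\item Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. \emph{ICML}.
\item Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Liu, X., Cui, Y. and Li, R. (2016). Partial linear varying multi-index coefficient model for integrative gene-environment interactions. \emph{Statist. Sinica} 26, 1037--1060.
\item Loomis, L. H. (1960). The spectral characterization of a class of almost periodic functions. \emph{Ann. of Math.} 72, 362--368.
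\item Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. \emph{J. Amer. Statist. Assoc.} 110, 341--356.
\item Na, S., Yang, Z., Wang, Z. and Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. \emph{J. Mach. Learn. Res.} 20. arXiv:1810.07128.
\item Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Ann. of Math.} 48, 857--929.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wiener, N. (1932). Tauberian theorems. \emph{Ann. of Math.} 33, 1--100.
\item Zhang, J., Liu, X., Wang, H. and Cui, Y. (2022). Functional varying index coefficient model for dynamic gene-environment interactions. arXiv:2208.12127.
\end{description}}

\end{document}
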